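\documentclass[preprint,amsmath,amssymb,aps]{revtex4-2}
\usepackage{amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem*{corollary}{Corollary}
\newcommand{\T}{\tilde{X}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\reg}{\mathrm{reg}}
\newcommand{\odd}{\mathrm{odd}}
\newcommand{\even}{\mathrm{even}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\rank}{rank}

\begin{document}

\title{Information Bottleneck and Critical Slowing Down in the Two-Dimensional Ising Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The information bottleneck (IB) compresses an input $X$ while keeping information about a relevance variable $Y$, with a trade-off parameter $\beta$. For Gaussian statistics, Kline and Palmer identified its solution with a soft-cutoff renormalization group (RG) scheme, found that $b=\beta/(\beta-1)$ composes like a rescaling factor, and suggested that the correspondence persists in interacting systems. This manuscript tests that suggestion at an interacting critical point. We take $X$ to be the critical Ising model on the square lattice and $Y$ a copy of $X$ corrupted site by site, at any fixed nontrivial noise level. We study the optimal IB gain per site in the thermodynamic limit at large $b$. Among linear coarsenings with Gaussian noise, which include every bilinear regulator, the best gain is $b^{-8/7}$ up to a logarithm. This is the static exponent $2/(2-\eta)$. The true optimum is at least of order $1/(b\log^2 b)$, so every such RG scheme misses it by a power of $b$. Although the problem contains no time, we bound the true optimum from below through the spin autocorrelation of Glauber dynamics, and from above through its relaxation time. Under the standard dynamic scaling hypothesis, which we do not prove, these two bounds meet at $b^{-2/z+o(1)}$, where $z$ is the dynamic critical exponent. In that case $b$ scales as a time.
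\end{abstract}

\maketitle

\section{Introduction}

Any coarse description of a many-body system rests on a rule for what to forget. The renormalization group (RG) forgets short distances. The information bottleneck (IB) forgets whatever is uninformative about a chosen relevance variable $Y$ \cite{tishby}. It replaces the input $X$ by a random coarsening $\T$ that minimizes
\begin{equation}\label{eq:IB}
I(X;\T)-\beta I(\T;Y).
\end{equation}
If the two rules agreed, RG methods would solve large IB problems, and IB would carry RG to systems with no notion of distance.

For jointly Gaussian variables they do agree. The optimal coarsening is $\T=AX+\xi$ with Gaussian noise $\xi$ \cite{chechik}. Kline and Palmer \cite{kline} observed that maps of this form also define the soft-cutoff non-perturbative RG \cite{wetterich}, with regulator $R=A^T\Sigma_\xi^{-1}A$, and that IB selects a close relative of the Litim regulator \cite{litim}. They also showed that
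\begin{equation*}
b=\frac{\beta}{\beta-1}
\end{equation*}
multiplies when optimal coarsenings are composed, as a length rescaling factor does. Gaussian statistics could not settle two questions raised by their work. The first is whether $b$ detects anomalous exponents, and which ones. The second is whether, as they proposed, the IB regulator remains a qualitatively faithful substitute for the exact IB solution when interactions are present.

Other work has connected IB to scaling through the choice of $Y$. When $Y$ is the distant environment of a block, IB-like objectives find good real-space RG rules \cite{koch,lenggenhager}, and the first features retained are the operators of lowest scaling dimension \cite{gordon}. When $Y$ is the future of a process, the first features are its slow modes \cite{creutzig,schmitt}. For general $Y$, the first IB transition is fixed by a strong data-processing constant \cite{anantharam,wu}. Linear encoders for non-Gaussian variables have been studied as lower bounds on the IB curve \cite{painsky,park}. As far as we know, no earlier result describes the scaling of the IB optimum, over all coarsenings and at nonzero information per site, in an interacting critical system.

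Here we take up both questions for the critical two-dimensional Ising model, with $Y$ a noisy copy of the spins. We prove that the best regulator obeys a static scaling law, and that the exact IB optimum exceeds it by a power of $b$. This answers the second question in the negative, at the level of exponents. We then bound the exact optimum on both sides by quantities belonging to Glauber dynamics. If dynamic scaling holds, these bounds answer the first question: the exponent detected by $b$ is the dynamic exponent $z$. Unlike in Refs.~\cite{creutzig,schmitt}, no dynamics enters the definition of the problem.

The two laws have counterparts in the theory of critical slowing down. Linear trial functions give Halperin's bound $z\ge 2-\eta$ \cite{halperin}. Masaoka, Soejima and Watanabe improved it to $z\ge2$ \cite{masaoka}, using a polynomial approximation argument of Gosset and Huang \cite{gosset}, and we adapt that argument below. A bound on the spectral gap needs only one slow observable. For IB we need a positive density of slow information, together with converse bounds that hold for every coarsening.

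Section~\ref{sec:results} states the results. Section~\ref{sec:upper} derives the upper bounds, and Sec.~\ref{sec:lower} constructs coarsenings that give the lower bounds. The known facts that we use, labelled (F1)--(F6), are stated in Appendix~\ref{app:facts}. The longer derivations follow it.

\section{Two scaling laws for the critical bottleneck}\label{sec:results}

Let $\Lambda$ be an $n\times n$ square in $\mathbb Z^2$, with $N=n^2$ sites. The input $X\in\{\pm1\}^\Lambda$ has the law $\mu$ of the nearest-neighbor Ising model at the critical coupling $J=\frac12\log(1+\sqrt2)$, with plus boundary condition. Its anomalous dimension is $\eta=1/4$.

Given $X$, the variables $Y_i$ are independent, and $Y_i$ has law $W_+$ or $W_-$ according to the sign of $X_i$. Our only assumption on the noise is
\begin{equation*}
0<\theta<1,\qquad \theta=\|W_+-W_-\|_{\mathrm{TV}}.
\end{equation*}
This covers independent flips with any probability in $(0,1/2)$. It also covers $Y=\sqrt\gamma X+\zeta$, with $\gamma>0$ and $\zeta$ standard Gaussian. In the latter case $X$ given $Y$ is the Ising model in the source field $\sqrt\gamma\,Y$, which is the role that $Y$ plays in the toy model of Ref.~\cite{kline}.

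A coarsening is any random variable $\T$ that is conditionally independent of $Y$ given $X$. We call
\begin{equation*}
r=\frac1N I(X;\T),\qquad w=\frac1N I(X;\T|Y)=r-\frac1N I(\T;Y)
\end{equation*}
its \textit{rate} and its \textit{waste}. For $\beta>1$ the objective \eqref{eq:IB} equals $-N(\beta-1)(r-bw)$. Solving IB therefore means attaining the gain
\begin{equation*}
F(b)=\sup_{\T}\,(r-bw).
\end{equation*}
Let $F_\reg(b)$ be the same supremum restricted to $\T=AX+\xi$, with $\xi$ Gaussian and independent of $X$. We allow any matrix $A$ and any noise covariance, including singular ones. The class thus contains all soft cutoffs, whether or not they are diagonal in the Fourier basis, as well as sharp momentum cutoffs, block averages and decimations.

Throughout, $c$ and $C$ are positive constants that depend only on $\theta$ and may change from line to line. ``For large $n$'' means for all $n$ beyond a threshold that may depend on the other parameters. Logarithms are natural.

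\begin{theorem}\label{thm:sep}
In the setting above, there is $b_0=b_0(\theta)$ such that for every $b\ge b_0$ and large $n$,
\begin{align}
c\,b^{-8/7}\le F_\reg(b)&\le C\,b^{-8/7}\log b,\label{eq:static}\\
F(b)&\ge \frac{c}{b\log^2 b}.\label{eq:diffusive}
\end{align}
In particular, $F(b)/F_\reg(b)\ge c\,b^{1/7}/\log^3 b$.
\end{theorem}

To describe $F$ more closely we need heat-bath Glauber dynamics. For a set of sites $B$, let $\Pi_Bf=\E(f|X_{B^c})$. This orthogonal projection in $L^2(\mu)$ resamples the spins in $B$. The dynamics is $e^{-tH}$, with
\begin{equation*}
H=\sum_i(1-\Pi_i),\qquad \cE(f)=\langle f,Hf\rangle=\sum_i\|f-\Pi_if\|^2 .
\end{equation*}
The relaxation time $\tau(L)$ is the least constant such that $\Var f\le\tau(L)\cE(f)$ for all $f$, in every rectangle with sides at most $L$ and with every fixed boundary condition. The autocorrelation $\cC(t)=\E[\sigma_0(0)\sigma_0(t)]$ is that of one spin in the stationary dynamics on $\mathbb Z^2$.

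\begin{theorem}\label{thm:dyn}
In the same setting:

\textup{(a)} If $b>1$, $t>0$ and $t\ge Cb\log(1/\cC(t))$, then for large $n$,
\begin{equation*}
F(b)\ge c\,\cC(t)^8 .
\end{equation*}

\textup{(b)} If $z>1$ and $\tau(L)\le C_0L^z$ for all $L$, then for all large $b$ and large $n$,
\begin{equation*}
F(b)\le C'\,b^{-2/z}(\log b)^{1+2/z},
\end{equation*}
where $C'$ depends only on $\theta$, $z$ and $C_0$.
\end{theorem}

Lubetzky and Sly proved that the assumption in (b) holds for some finite $z$ \cite{lubetzky}. Hence $F$ lies between two powers of $b$ unconditionally. The dynamic scaling hypothesis \cite{hohenberg} asserts that one exponent governs both dynamical quantities:
\begin{equation}\label{eq:DS}
\tau(L)=L^{z+o(1)},\qquad \cC(t)=t^{-\eta/z+o(1)} .
\end{equation}
Numerically, $z=2.1667(5)$ \cite{nightingale}. We do not prove \eqref{eq:DS}, and neither theorem uses it.

\begin{corollary}
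If \eqref{eq:DS} holds with $z>1$, then the upper and lower limits of $F(b)$ as $n\to\infty$ both equal $b^{-2/z+o(1)}$ as $b\to\infty$.
\end{corollary}

To see this, apply (a) with $t=b^{1+\epsilon}$ and (b) with $z+\epsilon$ in place of $z$, and let $\epsilon\to0$.

\subsection{Why should a static problem detect dynamics?}

This subsection is motivation only. Take a Gaussian field $X$ with covariance $\Sigma$, and $Y=\sqrt\gamma X+\zeta$. The IB regulator of Ref.~\cite{kline} becomes $R=[\gamma(\beta-1)-\Sigma^{-1}]_+$. For a massless field this is the Litim regulator with cutoff $k^2=\gamma/(b-1)$, and in two dimensions the gain is of order $k^2\sim1/b$. A free field has $2-\eta=z=2$, so this result can be read as either $b^{-2/(2-\eta)}$ or $b^{-2/z}$. Gaussian statistics cannot distinguish a susceptibility from a relaxation time.

Now consider the Markov chain that draws $Y$ given $X$ and then a new $X$ given $Y$. The waste is the information about $\T$ lost in half a step of this chain, so $r/w$ is a lifetime. A coarsening has positive gain exactly when this lifetime exceeds $b$. Since $Y$ screens long-range correlations, one step acts locally, much like a Glauber sweep. A linear feature of size $\ell$ has lifetime $\ell^{2-\eta}$ by this measure, because it contains rapidly fluctuating local contributions. Averaging those out should raise the lifetime to $\ell^z$. In both cases there are about $\ell^{-2}$ such features per site.

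\section{Limits on what a coarsening can retain}\label{sec:upper}

\subsection{Two reductions apply to every coarsening}

The first reduction replaces the noise by erasures. Let $Z^p$ reveal each spin independently with probability $p$ and erase it otherwise. Put $p_0=(1+e^{8J})^{-1}$.

\begin{lemma}\label{lem:erasure}
With $p=\theta^2p_0$, every coarsening satisfies
\begin{equation*}
I(X;\T|Z^\theta)\le Nw\le I(X;\T|Z^p).
\end{equation*}
\end{lemma}

The second reduction localizes the retained information. For even $\ell\ge2$, let $G$ be the grid of sites having a coordinate congruent to $0$ modulo $\ell$. Let $G'$ be its translate by $(\ell/2,\ell/2)$. Freezing either grid cuts the system into independent rectangular cells with sides below $\ell$. Each grid has entropy of order $N/\ell$, which is far too large an error for our purposes. The two grids, however, share much less information than this.

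Write $D$ for relative entropy and $D(\nu\|\mu\,|\,X_G)$ for its conditional version, averaged over $X_G\sim\nu$.

\begin{lemma}\label{lem:grid}
Let $\mu$ be the critical model in a rectangle with sides at most $L$, with any fixed boundary condition, and let $\ell\le L$. Every probability measure $\nu$ satisfies
\begin{equation*}
D(\nu\|\mu)\le D(\nu\|\mu\,|\,X_G)+D(\nu\|\mu\,|\,X_{G'})+C(L/\ell)^2\log\ell .
\end{equation*}
\end{lemma}

Both lemmas are proved in Appendix~\ref{app:reductions}. Take $\nu$ to be the law of $X$ given $\T$, and average over $\T$. For $\ell\le n$ this gives
\begin{equation}\label{eq:twogrid}
r\le\frac{I(X;\T|X_G)+I(X;\T|X_{G'})}{N}+C\,\frac{\log\ell}{\ell^2}.
\end{equation}
It remains to compare the information inside the cells with the waste. Everything said below about $G$ applies equally to $G'$.

\subsection{Regulators are limited by the susceptibility}

By (F2) and (F4), summing correlations over one cell gives the operator bound
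\begin{equation}\label{eq:cov}
\Cov(X|X_G)\preceq C\ell^{7/4}.
\end{equation}
This holds for every value of $X_G$, and also in the presence of any additional external field.

\begin{lemma}\label{lem:reg}
If $\T=AX+\xi$ with independent Gaussian noise $\xi$, then for every integer $j\ge1$,
\begin{equation*}
\frac1N I(X;\T|X_G)\le C(\ell^{7/4}+j^2)\,w+2^{-j}.
\end{equation*}
\end{lemma}

The proof is in Appendix~\ref{app:reg}. The small eigenvalues of the regulator are controlled by \eqref{eq:cov}. The large ones need a separate argument, because a single precise linear measurement can encode many spins.

Choosing $j=\lceil2\log_2\ell\rceil$ and using \eqref{eq:twogrid}, we find that every such scheme obeys
\begin{equation}\label{eq:regtrade}
r\le C_1\ell^{7/4}w+C\ell^{-2}\log\ell ,
\end{equation}
with $C_1=C_1(\theta)$. Take the largest even $\ell$ with $C_1\ell^{7/4}\le b$. Then $r-bw\le Cb^{-8/7}\log b$, which is the upper bound in \eqref{eq:static}.

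\subsection{General coarsenings are limited by the relaxation time}

We now prove Theorem~\ref{thm:dyn}(b). Write $\Ent f=\E[f\log f]-\E f\log\E f$. Let $\kappa(L)\ge1$ be the least constant for which the logarithmic Sobolev inequality $\Ent f^2\le\kappa(L)\cE(f)$ holds in all the systems used to define $\tau(L)$.

This inequality tensorizes over independent cells. Lemma~\ref{lem:grid} with $L=2\ell$ therefore gives
\begin{equation*}
\Ent f^2\le2\kappa(\ell)\,\cE(f)+C\log\ell\;\E f^2 .
\end{equation*}
Apply this to $f-\E f$, and use Rothaus' inequality $\Ent f^2\le\Ent(f-\E f)^2+2\Var f$ \cite{rothaus}. The result is
\begin{equation*}
\kappa(2\ell)\le2\kappa(\ell)+C\tau(2\ell)\log\ell .
\end{equation*}
Since $z>1$, iteration yields $\kappa(\ell)\le C'\ell^z\log\ell$ for $\ell=2,4,8,\dots$.

Next fix values of $X_G$ and $\T$. Let $f$ be the density of the law of $X$ given both, relative to its law given $X_G$ alone. Entropies and norms in this paragraph refer to the latter law. The elementary inequality $\Var\sqrt f\le\Ent f$, applied at each site, gives
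\begin{equation*}
\sum_{i\notin G}(\Ent f-\Ent\Pi_if)\ge\sum_{i\notin G}\|\sqrt f-\Pi_i\sqrt f\|^2\ge\frac{\Ent f}{\kappa(\ell)},
\end{equation*}
and the same holds for any other density. Apply each $\Pi_i$, $i\notin G$, at the rings of an independent rate-one Poisson clock. The resulting random density $f_s$ then satisfies $\E\Ent f_s\le e^{-s/\kappa(\ell)}\Ent f$.

Let $S$ be the set of sites whose clocks have rung by time $s=\log(1/\theta)$. It has the law of the set erased by $Z^\theta$ outside $G$. Also $\Pi_Sf=\Pi_Sf_s$, so $\Ent\Pi_Sf\le\Ent f_s$. Averaging over $S$, $X_G$ and $\T$ gives
\begin{equation*}
I(Z^\theta;\T|X_G)\le\theta^{1/\kappa(\ell)}I(X;\T|X_G).
\end{equation*}
By the chain rule and Lemma~\ref{lem:erasure},
\begin{equation*}
\frac{1-\theta}{\kappa(\ell)}\,I(X;\T|X_G)\le I(X;\T|X_G,Z^\theta)\le I(X;\T|Z^\theta)\le Nw .
\end{equation*}
With \eqref{eq:twogrid}, every coarsening therefore obeys
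\begin{equation*}
r\le C'\ell^z(\log\ell)\,w+C\ell^{-2}\log\ell .
\end{equation*}
Take the largest power of two $\ell$ for which the coefficient of $w$ is at most $b$. It is of order $(b/\log b)^{1/z}$, and Theorem~\ref{thm:dyn}(b) follows.

\section{Coarsening by relaxation}\label{sec:lower}

\subsection{Slow features waste little information}

The link between the static noise and the dynamics is an averaged Poincar\'e inequality.

\begin{lemma}\label{lem:poincare}
For every $p\in(0,1)$ there is a constant $C(p)$, independent of $n$, such that every function $f$ of the spins satisfies
\begin{equation*}
\E\Var(f|Z^p)\le C(p)\,\cE(f).
\end{equation*}
\end{lemma}

The proof, in Appendix~\ref{app:poincare}, rests on the fact that revealing any positive density of spins makes the remaining system subcritical on average.

Consider $\T=\phi(X)+\xi$, where $\phi=(\phi_\alpha)$ is any vector of functions and $\xi$ is standard Gaussian. A Gaussian channel carries at most half the total variance of its input. Applying this conditionally on $Z^p$, and using Lemmas~\ref{lem:erasure} and~\ref{lem:poincare}, we obtain
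\begin{equation}\label{eq:waste}
Nw\le\frac12\sum_\alpha\E\Var(\phi_\alpha|Z^p)\le C\sum_\alpha\cE(\phi_\alpha).
\end{equation}

We also need a way to show that a coarsening has a substantial rate.

\begin{lemma}\label{lem:overlap}
If $\sum_i\E[\E(X_i|\T)^2]\ge Nq$ with $q>0$, and $n\ge Cq^{-4}$, then $r\ge c\,q^8$.
\end{lemma}

\begin{proof}
Take a grid $G$ of period $\ell\le n$. Conditioning on more variables increases the second moment, so
\begin{equation*}
Nq\le\E|\E(X|X_G)|^2+\E|\E(X|\T,X_G)-\E(X|X_G)|^2 .
\end{equation*}
Let $d_i$ be the distance from $i$ to $G\cup\Lambda^c$. By monotonicity and (F2), $|\E(X_i|X_G)|\le C(1+d_i)^{-1/8}$. The first term is therefore at most $CN\ell^{-1/4}$.

Let $\mu'$ be the law of $X$ given $X_G$. Since \eqref{eq:cov} holds in every external field, the centered cumulant generating function of $\mu'$ at source $h$ is at most $C\ell^{7/4}|h|^2$. The Gibbs variational principle then gives $|\E_\nu X-\E_{\mu'}X|^2\le C\ell^{7/4}D(\nu\|\mu')$ for all $\nu$. The second term is thus at most $C\ell^{7/4}I(X;\T|X_G)\le C\ell^{7/4}Nr$.

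Hence $q\le C\ell^{-1/4}+C\ell^{7/4}r$. Choose $\ell$ of order $q^{-4}$ so that the first term is at most $q/2$.
\end{proof}

As a first application, tile $\Lambda$ with $\ell\times\ell$ blocks $B$, ignoring any remainder. Put
\begin{equation*}
\T_B=M_B+\xi_B,\qquad M_B=\ell^{-15/8}\sum_{i\in B}X_i .
\end{equation*}
Then $\cE(M_B)\le\ell^{-7/4}$, so $w\le C\ell^{-15/4}$ by \eqref{eq:waste}. By (F1) and (F2), $v=\E M_B^2\ge c$. Linear estimation gives $\E[\E(M_B|\T)^2]\ge v^2/(1+v)\ge c$. By the Cauchy--Schwarz inequality, Lemma~\ref{lem:overlap} applies with $q=c\ell^{-1/4}$, so $r\ge c\ell^{-2}$.

Taking $\ell$ to be a large constant multiple of $b^{4/7}$ gives $r-bw\ge cb^{-8/7}$. This completes the proof of \eqref{eq:static}.

\subsection{A better coarsening records where the spins are going}

Let $K$ be any Markov operator that preserves $\mu$. The function $KX_i$ is the expected value of spin $i$ after the move $K$, given the present configuration. Define
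\begin{equation*}
a=\frac1N\sum_i\|KX_i\|^2,\qquad e=\frac1N\sum_i\cE(KX_i).
\end{equation*}
With $\xi$ standard Gaussian, consider the coarsening
\begin{equation}\label{eq:encoder}
\T_i=a^{7/2}\,KX_i+\xi_i .
\end{equation}

\begin{lemma}\label{lem:encoder}
If $a>0$ and $n\ge Ca^{-4}$, the coarsening \eqref{eq:encoder} has $r\ge ca^8$ and $w\le Ca^7e$. Consequently there is $c_1=c_1(\theta)>0$ such that $F(b)\ge ca^8$ whenever $be\le c_1a$.
\end{lemma}

\begin{proof}
The bound on $w$ is \eqref{eq:waste}. Let $\phi=(KX_i)_i$ and $M=\E|\phi-\E(\phi|\T)|^2$. The mutual information of a Gaussian channel is half the integral of its minimum mean-square error over the signal-to-noise ratio \cite{guo}. That error is decreasing, so $Nr\ge a^7M/2$. If $M\ge Na/2$, this gives $r\ge a^8/4$.

Otherwise $\E|\E(\phi|\T)|^2=Na-M\ge Na/2$. Draw $X'$ from $K(X,\cdot)$, independently of $\xi$. Then $X'$ has law $\mu$ and $\E(X'|\T)=\E(\phi|\T)$. Lemma~\ref{lem:overlap} applied to the pair $(X',\T)$ gives $I(X';\T)\ge cNa^8$. Finally, $I(X;\T)\ge I(X';\T)$ by data processing.
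\end{proof}

To prove Theorem~\ref{thm:dyn}(a), take $K=e^{-tH/2}$. Then
\begin{equation*}
a=a(t)=\frac1N\sum_i\langle X_i,e^{-tH}X_i\rangle,\qquad e=-a'(t).
\end{equation*}
The function $\log a(t)$ is convex and vanishes at $t=0$, so $e/a\le t^{-1}\log(1/a)$. At fixed $t$, the dynamics near a site is insensitive to a distant boundary, and the infinite-volume Gibbs measure is unique. Hence $a(t)\to\cC(t)\in(0,1)$ as $n\to\infty$. Lemma~\ref{lem:encoder} now gives the claim.

For the explicit bound \eqref{eq:diffusive}, it is convenient to use a dynamics with a strict light cone. Let
\begin{equation*}
P=\Pi_\odd\Pi_\even\Pi_\odd
\end{equation*}
be a sweep over the two checkerboard sublattices.

\begin{lemma}\label{lem:sweep}
For every sufficiently large integer $t$ and large $n$, the operator $K=P^t$ has
\begin{equation*}
a\ge c\,(t\log t)^{-1/8},\qquad \frac ea\le C\,\frac{\log t}{t}.
\end{equation*}
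\end{lemma}

The proof is in Appendix~\ref{app:sweep}. Take $t=\lceil C_2b\log b\rceil$, with $C_2$ so large that $be\le c_1a$ for all large $b$. Lemma~\ref{lem:encoder} gives $F(b)\ge c/(t\log t)\ge c/(b\log^2b)$. This completes the proof of Theorem~\ref{thm:sep}.

\section{Consequences and interpretations}

\subsection{The separation also holds at fixed rate}

Theorem~\ref{thm:sep} compares coarsenings at equal $\beta$. The discrepancy cannot be removed by retuning $\beta$. Fix a small rate $r$ and take $n$ large. In \eqref{eq:regtrade}, choose $\ell$ to be a large constant multiple of $\sqrt{r^{-1}\log(1/r)}$. Every linear scheme with Gaussian noise and rate $r$ then has
\begin{equation*}
w\ge c\,r^{15/8}\log^{-7/8}(1/r).
\end{equation*}

On the other hand, take $K=P^t$, with $t$ a small constant multiple of $1/(r\log(1/r))$. By Lemmas~\ref{lem:encoder} and~\ref{lem:sweep}, the coarsening \eqref{eq:encoder} has rate at least $r$. Its ratio of waste to rate is at most $Cr\log^2(1/r)$. Erasing the entire output with a suitable probability lowers the rate to $r$ and preserves this ratio, so that
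\begin{equation*}
w\le C\,r^2\log^2(1/r).
\end{equation*}
For the best schemes of either kind, almost all of the retained information is relevant as $r\to0$. They differ in the exponent of the irrelevant remainder, which is what fixes the scale selected by a given $\beta$.

\subsection{The cutoff can be placed on a composite field}

The coarsening \eqref{eq:encoder} is still a Gaussian channel, but its input is a nonlinear function of the spins. In the dictionary of Ref.~\cite{kline}, it corresponds to the deformation
\begin{equation*}
\Delta S[X]=\frac{a^7}{2}\sum_i(KX_i)^2 .
\end{equation*}
Non-bilinear deformations are usually avoided because they complicate the flow equation. Theorem~\ref{thm:sep} shows that in this model no bilinear one can reach the IB exponent. If \eqref{eq:DS} holds, the deformation above does reach it, with $K=e^{-tH/2}$ and $t$ of order $b\log b$. Smoothing a field by its own relaxation is familiar from gradient flow \cite{luscher} and the stochastic RG \cite{carosso}. Here that construction is favored by an information-theoretic optimality principle.

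\section{Conclusion}

For the critical planar Ising model observed through independent noise, IB and the linear soft-cutoff RG obey different power laws. The best regulator follows the static exponent $2/(2-\eta)=8/7$. The exact optimum decays no faster than $1/b$, up to logarithms, and is bounded on both sides by properties of Glauber dynamics.

Three limitations should be kept in mind. First, identifying the exact exponent with $2/z$ requires the hypothesis \eqref{eq:DS}. We have not shown that the bulk autocorrelation and the relaxation time under the worst boundary condition share one exponent. Second, the proofs use planar estimates and make no claim about higher dimensions. Third, the conclusion depends on the relevance variable. A distant spatial environment selects features by their static scaling dimensions \cite{gordon}.

Kline and Palmer pointed to the dynamical RG as a possible partner for IB in nonequilibrium problems. The results here suggest that it is needed even at equilibrium, once interactions separate $z$ from $2-\eta$.

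\appendix

\section{Known facts about the Ising model}\label{app:facts}

\textbf{(F1)} We use the Griffiths and FKG inequalities, and the monotonicity in boundary conditions that follows from them \cite{friedli}. The logarithm of any marginal of a ferromagnet in arbitrary fields is supermodular \cite{karlin}. Given any other spins, each spin takes each value with probability at least $p_0$.

\textbf{(F2)} At criticality the Gibbs measure on $\mathbb Z^2$ is unique, and $\langle\sigma_0\sigma_x\rangle$ lies between two positive multiples of $(1+|x|)^{-1/4}$. The magnetization at the center of $[-d,d]^2$ with plus boundary condition is at most $C(1+d)^{-1/8}$ \cite{mccoy,duminil}.

\textbf{(F3)} Let $Q$ be a square of sites, and let $3Q$ be the concentric square with three times the side. Contract $Q$ to one spin and the complement of $3Q$ to another. At criticality and zero field, their correlation is at most $1-c$, uniformly in $Q$. Indeed, this correlation is the probability of an open crossing of the annulus in the random-cluster representation. The bound follows from the crossing estimates of Ref.~\cite{duminil}, which are uniform in the boundary condition.

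\textbf{(F4)} For a ferromagnet on a finite graph in arbitrary external fields,
\begin{equation*}
0\le\Cov(\sigma_i,\sigma_j)\le\langle\sigma_i\sigma_j\rangle_0 ,
\end{equation*}
where the right side is computed at zero field. The upper bound is due to Ding, Song and Sun (Corollary 1.3 of Ref.~\cite{ding}). Frozen spins may be deleted from the graph and treated as fields on their neighbors. Its use for covariance bounds that are uniform in the field, as in \eqref{eq:cov}, follows Ref.~\cite{bauerschmidt}.

\textbf{(F5)} At zero field and any coupling $0\le J'<J$, correlations decay exponentially \cite{abf}.

\textbf{(F6)} At criticality, $\tau(L)\le CL^C$ (Theorem 3.1 of Ref.~\cite{lubetzky}).

\section{Derivation of the two reductions}\label{app:reductions}

\subsection{Proof of Lemma~\ref{lem:erasure}}

This is a comparison of the ``less noisy'' type \cite{polyanskiy}. Since $I(X;\T|Y)=I(X;\T)-I(\T;Y)$, and likewise for erasures, it suffices to show that
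\begin{equation*}
I(\T;Z^p)\le I(\T;Y)\le I(\T;Z^\theta).
\end{equation*}
We can write $W_\pm=(1-\theta)W_0+\theta W'_\pm$ for probability measures $W_0$ and $W'_\pm$. Hence $Y$ can be generated from $Z^\theta$, which proves the second inequality.

For the first, order the sites and replace $Z^p_i$ by $Y_i$ one site at a time. Let $V=((Y_j)_{j<i},(Z^p_j)_{j>i})$. Let $\pi$ and $\pi'$ be the probabilities that $X_i=1$ given $V$ and given $(V,\T)$, respectively. By (F1), $\pi(1-\pi)\ge p_0/2$. Bounding relative entropy by $\chi^2$, and then using Pinsker's inequality, we get
\begin{equation*}
I(\T;Z_i^p|V)=p\,I(\T;X_i|V)\le\frac{2p}{p_0}\E(\pi'-\pi)^2=2\theta^2\E(\pi'-\pi)^2\le I(\T;Y_i|V).
\end{equation*}
No replacement decreases the information about $\T$. \qed

\subsection{Proof of Lemma~\ref{lem:grid}}

We first prove a mixing estimate that allows any set of spins to be frozen. Let $U\subset Q$ and $V\subset(3Q)^c$ be nonempty sets of unfrozen sites. We claim that all configurations $u$ on $U$ and $v$ on $V$ satisfy
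\begin{equation}\label{eq:ratio}
\mu(u|v)\le C\mu(u).
\end{equation}
Let $\psi(u,v)=\log\mu(u,v)$, and let $\pm$ denote constant configurations. Put
\begin{equation*}
\Delta=\psi(+,+)+\psi(-,-)-\psi(+,-)-\psi(-,+).
\end{equation*}
By supermodularity, $\psi(u,+)-\psi(u,v)$ is increasing in $u$, and its oscillation in $u$ is at most $\Delta$. Since conditional probabilities are normalized, $|\log\mu(u|+)-\log\mu(u|v)|\le\Delta$. Hence $\mu(u|v)\le e^{2\Delta}\mu(u)$.

To bound $\Delta$, contract $U$ and $V$ to single spins $s$ and $s'$. Their joint law is proportional to $\exp(\Delta ss'/4+gs+g's')$ for some $g$ and $g'$. After adding the fields $-g$ and $-g'$, their covariance is $\tanh(\Delta/4)$. By (F4), this is at most their correlation at zero field. By the Griffiths inequalities, that correlation only increases if we restore all missing sites and edges and contract all of $Q$ and all of $(3Q)^c$. Then (F3) gives $\tanh(\Delta/4)\le1-c$, which proves \eqref{eq:ratio}.

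Within the rectangle, $G$ is covered by $O((L/\ell)^2)$ straight segments joining consecutive points of $G\cap G'$. A site at distance $d$ from the nearer end of its segment is at distance $d$ from $G'$. We may therefore cut each segment into $O(\log\ell)$ intervals, with lengths growing geometrically away from its ends, such that each interval is either a single site or lies in a square $Q$ with $3Q\cap G'=\emptyset$.

Reveal the spins of $G$ one interval at a time, freezing those already revealed. Conditioning on $X_{G'}$ multiplies each successive conditional probability by at most $C$. This follows from (F1) for single sites and from \eqref{eq:ratio} for the other intervals. Thus
\begin{equation*}
\log\frac{\mu(x_G,x_{G'})}{\mu(x_G)\mu(x_{G'})}\le D_0,\qquad D_0=C(L/\ell)^2\log\ell .
\end{equation*}
Relative entropy with respect to a product measure is superadditive. Writing subscripts for marginals,
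\begin{equation*}
D(\nu_G\|\mu_G)+D(\nu_{G'}\|\mu_{G'})\le D(\nu_{G,G'}\|\mu_G\otimes\mu_{G'})\le D(\nu\|\mu)+D_0 .
\end{equation*}
Now substitute $D(\nu_G\|\mu_G)=D(\nu\|\mu)-D(\nu\|\mu\,|\,X_G)$, and likewise for $G'$. \qed

\section{Derivation of the bound for an arbitrary regulator}\label{app:reg}

We prove Lemma~\ref{lem:reg}. We may assume that $\Sigma_\xi$ is invertible. Indeed, adding independent noise of variance $\delta$ does not increase $w$, and mutual information is lower semicontinuous as $\delta\to0$. The channel is then equivalent to $R^{1/2}X+\xi$, with $R=A^T\Sigma_\xi^{-1}A$ and standard Gaussian noise.

For a finitely valued random vector $U$, put $\cI_R(U)=I(U;R^{1/2}U+\xi)$. We use four standard properties.
\begin{enumerate}
\item[(i)] For independent $U$ and $V$, $\cI_R(U)\le\cI_R(U+V)\le\cI_R(U)+\cI_R(V)$. This follows from the chain rule.
\item[(ii)] $\cI_{R_0}(U)\le\cI_{R_0+R_1}(U)\le\cI_{R_0}(U)+\cI_{R_1}(U)$. Precisions of independent observations add.
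\item[(iii)] For $s\ge1$, $\cI_{sR}(U)\le\cI_R(U)+\frac12\rank R\,\log s$. To see this, work in the range of $R$, divide the output by $\sqrt s$, and note that adding noise increases differential entropy.
\item[(iv)] $\cI_R(U)\le\frac12\Tr(R\Cov U)$.
\end{enumerate}
Let $\varepsilon$ be a vector of independent fair signs on $\Lambda$, and put $m=\cI_R(\varepsilon)$. Let $\varepsilon_S$ equal $\varepsilon$ on $S$ and zero elsewhere.

\textit{Step 1: $m\le CNw$.} Given the odd spins, the even spins are independent. By (F1), each can be generated as a fair sign with probability $2p_0$, and from a residual law otherwise. Let $S$ be the set of even sites that receive a fair sign and are erased in $Z^\theta$. It contains each even site independently with probability $p_1=2p_0(1-\theta)$.

Given $Z^\theta$, $S$ and $X_{S^c}$, the spins in $S$ are independent fair signs. Since $\T$ depends on these variables only through $X$, Lemma~\ref{lem:erasure} gives
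\begin{equation*}
Nw\ge I(X;\T|Z^\theta,S,X_{S^c})=\E\,\cI_R(\varepsilon_S).
\end{equation*}
Assign the even sites independently and uniformly to $k=\lceil1/p_1\rceil$ classes. Each class has density at most $p_1$, so (i) gives $\cI_R(\varepsilon_\even)\le kNw$. The same holds for the odd sites, and hence $m\le2kNw$.

\textit{Step 2: the spectrum of $R$.} Let $\bar R$ be $R$ with its eigenvalues capped at one. Put $T=\bar R^{1/2}\varepsilon+\xi$ and $V=\bar R^{1/2}T$. Then
\begin{equation*}
\E[\varepsilon_iV_i]=\bar R_{ii},\qquad \E V_i^2=(\bar R^2+\bar R)_{ii}\le2\bar R_{ii}.
\end{equation*}
It follows that $\E[\E(\varepsilon_i|T)^2]\ge\bar R_{ii}/2$. By (ii), independence of the signs, and Pinsker's inequality,
\begin{equation*}
m\ge I(\varepsilon;T)\ge\sum_iI(\varepsilon_i;T)\ge\tfrac14\Tr\bar R .
\end{equation*}
Split $R=R_0+R_1$ into its spectral parts with eigenvalues at most one and above one. Then $\Tr R_0\le4m$ and $\rank R_1\le4m$.

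\textit{Step 3: the two parts.} Let $X$ now have its conditional law given a value of $X_G$. By (iv) and \eqref{eq:cov}, $\cI_{R_0}(X)\le C\ell^{7/4}m$.

For $R_1$ we hide $X$ behind a sum of independent copies of $\varepsilon$. A related device is used for subset sums in Ref.~\cite{jain}. Let $U=\sum_{k=0}^{j-1}2^k\varepsilon^{(k)}$, independent of $X$. By (i)--(iii),
\begin{equation*}
\cI_{R_1}(U)\le\sum_{k=0}^{j-1}\cI_{4^kR_1}(\varepsilon)\le\sum_{k=0}^{j-1}(m+4mk\log2)\le Cj^2m .
\end{equation*}
The $U_i$ are independent and uniform on the $2^j$ odd integers between $-2^j$ and $2^j$. Hence $X_i+U_i$ reveals $X_i$ with probability $2^{-j}$, and otherwise reveals nothing. This gives $I(X;X+U)\le N2^{-j}$. By (i), the chain rule and data processing,
\begin{equation*}
\cI_{R_1}(X)\le\cI_{R_1}(X+U)\le I(X;X+U)+\cI_{R_1}(U)\le N2^{-j}+Cj^2m .
\end{equation*}
Add the two parts using (ii), average over $X_G$, and apply Step 1. \qed

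\section{Derivation of the averaged Poincar\'e inequality}\label{app:poincare}

We prove Lemma~\ref{lem:poincare}. Constants here may depend on $p$. Let $S$ be the erased set, which contains each site independently with probability $1-p$. Put
\begin{equation*}
\mathcal V_B=\|f-\Pi_Bf\|^2,\qquad \cE_B=\sum_{i\in B}\|f-\Pi_if\|^2 .
\end{equation*}
We must show that $\E\,\mathcal V_S\le C\cE_\Lambda$.

\textit{Step 1: dilution.} Let $g_S(i,j)$ be the zero-field correlation on the graph induced by $S$, set to zero unless $i,j\in S$. We claim that
\begin{equation}\label{eq:dilute}
\E\,g_S(i,j)\le Ce^{-c|i-j|}.
\end{equation}
Comparisons of this kind are classical for dilute ferromagnets \cite{accn}.

Mark the four half-edges at each site independently with probability $p'$, where $(1-p')^4=1-p$. We can realize $S$ as the set of sites with no mark. Deleting only the edges with a marked half leaves a larger graph than the one induced by $S$, and therefore larger correlations. In this graph the edges are present independently with probability $u=(1-p')^2<1$.

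As a function of $y=\tanh J_e$ on one edge $e$, a correlation has the form
\begin{equation*}
\frac{\langle\sigma_i\sigma_j\rangle+y\langle\sigma_i\sigma_j\sigma_e\rangle}{1+y\langle\sigma_e\rangle}.
\end{equation*}
Here $\sigma_e$ is the product of the two spins on $e$, and the averages omit that edge. The Griffiths inequalities make this function concave for $y\ge0$. Applying Jensen's inequality to one edge at a time bounds the averaged correlation by that of the uniform model with $\tanh J'=u\tanh J$. Now (F5) gives \eqref{eq:dilute}.

\textit{Step 2: two blocks.} Fix $S$, and let $B=B_1\cup B_2\subset S$. Put $U=B\setminus B_2$, $V=B\setminus B_1$ and
\begin{equation*}
\delta=\sum_{i\in U,\,j\in V}g_S(i,j).
\end{equation*}
Freeze the spins outside $B$. By (F1) and (F4), flipping the conditioned value of one spin $j\in V$ changes $\E(X_i|X_V)$ by at most $Cg_S(i,j)$. Use a monotone coupling for each flip and sum over the flips. Any two conditional laws of $X_U$ given $X_V$ are then within $C\delta$ in total variation.

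The reversible chain $X_V\to X_U\to X_V$ therefore has second eigenvalue at most $C\delta$. Equivalently, the orthogonal projections $P_k=\Pi_{B_k}-\Pi_B$ satisfy $\|P_1P_2\|\le\rho$, with $\rho=\sqrt{C\delta}$. Since $\|P_1+P_2\|\le1+\|P_1P_2\|$, we obtain
\begin{equation}\label{eq:twoblock}
(1-\rho)\,\mathcal V_B\le\mathcal V_{B_1}+\mathcal V_{B_2}.
\end{equation}

\textit{Step 3: bisection.} We use an averaged form of the usual recursion over rectangles \cite{martinelli,lubetzky}. Let $\Gamma(v)$ be the least constant such that $\E\,\mathcal V_{S\cap\cR}\le\Gamma(v)\cE_\cR$ for all $f$ and all rectangles $\cR\subset\Lambda$ of area at most $v$. If the longer side of $\cR$ is $L$, then for every $S$,
\begin{equation}\label{eq:crude}
\mathcal V_{S\cap\cR}\le\mathcal V_\cR\le\tau(L)\cE_\cR .
\end{equation}

For large $L$, put $k=\lfloor\sqrt L/2\rfloor$ and number the columns $1,\dots,L$ along the longer side. For $s=0,\dots,k-1$, let $\cR_1$ consist of the columns up to $\lceil L/3\rceil+(s+1)k$. Let $\cR_2$ consist of the columns after $\lceil L/3\rceil+sk$. Both have at most two thirds of the area of $\cR$. Their overlap has width $k$, and the overlaps for different $s$ are disjoint.

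Take $B_1=S\cap\cR_1$ and $B_2=S\cap\cR_2$. By \eqref{eq:dilute} and Markov's inequality, the event $\rho>1/k$ has probability at most $CL^5e^{-ck}$. On that event use \eqref{eq:crude} and (F6). On its complement use \eqref{eq:twoblock}. Averaging over $S$ and $s$ gives, for $\cR$ of area at most $v$,
\begin{equation*}
\E\,\mathcal V_{S\cap\cR}\le\left[\frac{1+1/k}{1-1/k}\,\Gamma(2v/3)+\frac Ck\right]\cE_\cR .
\end{equation*}
If the area exceeds $2v/3$, then $k\ge cv^{1/4}$. For large $v$ it follows that
\begin{equation*}
1+\Gamma(v)\le(1+Cv^{-1/4})\,(1+\Gamma(2v/3)).
\end{equation*}
The product of these factors over geometrically growing $v$ converges, and \eqref{eq:crude} handles bounded $v$. Hence $\Gamma$ is bounded independently of $n$. \qed

\section{Derivation of the estimates for checkerboard sweeps}\label{app:sweep}

We prove Lemma~\ref{lem:sweep}. The operator $P$ is a self-adjoint Markov operator with spectrum in $[0,1]$. Put $a_t=N^{-1}\sum_i\|P^tX_i\|^2$. The projections $\Pi_i$ and $\Pi_j$ commute unless $i$ and $j$ are neighbors.

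\subsection{Memory spreads no faster than diffusively}

This argument combines the light cone of Refs.~\cite{gosset,masaoka} with Carne's formula \cite{carne}. Let $k=\lceil2\sqrt{t\log t}\,\rceil$, and consider a site $i$ with $B=i+[-3k,3k]^2\subset\Lambda$.

Suppose that $f$ depends only on spins within distance $d\le3k$ of $i$, in the maximum norm. Then $\Pi_\odd f=\Pi_{\odd\cap B}f$, so $\Pi_B\Pi_\odd f=\Pi_Bf$. Also, $\Pi_\odd f$ depends only on spins within distance $d+1$. The same holds for $\Pi_\even$. By induction,
\begin{equation*}
\Pi_BP^sX_i=\Pi_BX_i\qquad(0\le s\le k).
\end{equation*}
The Chebyshev polynomials $\mathsf T_s$ satisfy $\mathsf T_s(1)=1$. Hence $\Pi_B\mathsf T_s(P)X_i=\Pi_BX_i$ for $s\le k$, while $\|\mathsf T_s(P)\|\le1$ for all $s$.

Carne's formula states that $P^t=\E\,\mathsf T_{|\omega_t|}(P)$, where $\omega_t$ is a simple random walk on $\mathbb Z$. With Hoeffding's inequality it gives
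\begin{equation*}
\|P^tX_i\|\ge\|\Pi_BX_i\|-2\Pr(|\omega_t|>k)\ge\|\Pi_BX_i\|-4t^{-2}.
\end{equation*}

In infinite volume, center $B$ at the origin and take $x=(6k+2,0)$. The boxes $B$ and $B+x$ are disjoint and not adjacent. By the Markov property and (F2),
\begin{equation*}
ck^{-1/4}\le\langle\sigma_0\sigma_x\rangle=\langle\Pi_B\sigma_0,\Pi_{B+x}\sigma_x\rangle\le\|\Pi_B\sigma_0\|^2 .
\end{equation*}
By uniqueness of the Gibbs measure, the same bound, with a smaller constant, holds in $\Lambda$ for all but $o(N)$ sites as $n\to\infty$. Thus $a_t\ge c(t\log t)^{-1/8}$ for large $t$ and large $n$.

\subsection{Swept functions have small Dirichlet form}

We use a form of the detectability lemma \cite{anshu}:
\begin{equation}\label{eq:detect}
\cE(Pf)\le4\left(\|f\|^2-\|Pf\|^2\right).
\end{equation}
To prove it, put $g=\Pi_\even\Pi_\odd f$, so that $Pf=\Pi_\odd g$. The odd sites contribute nothing to $\cE(Pf)$.

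For even $i$, factor $\Pi_\odd=Q_iQ_i'$, where $Q_i$ resamples the neighbors of $i$ and $Q_i'$ resamples the other odd sites. The projection $\Pi_i$ commutes with $Q_i'$ and fixes $g$. Hence $(1-\Pi_i)Q_i'g=0$, and
\begin{equation*}
\|(1-\Pi_i)\Pi_\odd g\|\le\|(1-Q_i)Q_i'g\| .
\end{equation*}
Decompose $g=\sum_Og_O$ into the orthogonal joint eigenspaces of the odd projections, where $O$ is the set of odd sites $j$ with $\Pi_jg_O=0$. Then $(1-Q_i)Q_i'g$ is the sum of $g_O$ over nonempty sets $O$ of neighbors of $i$. Each $O$ occurs for at most four sites $i$. Therefore
\begin{equation*}
\cE(Pf)\le4\sum_{O\ne\emptyset}\|g_O\|^2=4\left(\|g\|^2-\|Pf\|^2\right),
\end{equation*}
and \eqref{eq:detect} follows because $\|g\|\le\|f\|$.

For $K=P^t$, this gives $e\le4(a_{t-1}-a_t)$. By the spectral theorem, the sequence $a_t$ is log-convex with $a_0=1$, so $a_{t-1}/a_t\le a_t^{-1/t}$. For large $t$ and large $n$ we have shown that $a_t\ge1/t$. Hence
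\begin{equation*}
\frac ea\le4\left(t^{1/t}-1\right)\le C\,\frac{\log t}{t}.
\end{equation*}
This proves the lemma. \qed

\end{document}
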